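# Deep dendritic error backpropagation can require nearly one interneuron per pyramidal cell

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dendritic microcircuit of Sacramento, Costa, Bengio and Senn, interneurons cancel predictable top-down input, and the remainder approximates the backpropagated error. The circuit uses one interneuron per pyramidal cell, far more than cortex has. Here we bound how far this number can be reduced. We consider self-predicting circuits with weak feedback, orthogonal forward weights, one output, and $L$ hidden areas of $n$ pyramidal cells and $\rho n$ interneurons. The top-down weights and the functions computed by the interneurons are arbitrary.

Suppose that the forward weights have equal magnitudes, and that neuronal gains are nondegenerate, equal in mean square within an area and independent across areas. Then the alignment between single-pattern plasticity and the gradient decays exponentially in $L$ for every $\rho<1$. It can be kept away from zero exactly when $1-\rho=O(1/L)$. Exponential decay also holds, without the independence assumption, in wide random tanh networks with Gaussian inputs and weight scale above one, unless the error signal is vanishingly small relative to the top-down weights. In an explicit rectifier network of odd depth, the best alignment is exactly $\rho^{(L-1)/2}$. Learning its first area, with the other forward weights fixed, slows by the same factor in mean square.

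## Introduction

A player who misses a catch learns only how far off the hand was, yet the synapses at fault may lie many brain areas from the muscles. Error backpropagation (backprop; Rumelhart et al., 1986) turns such a low-dimensional error into a separate instruction for every neuron. Sacramento et al. (2018a) proposed a cortical circuit that does the same. Its interneurons learn to cancel the top-down input that the network generates itself. In this *self-predicting* state, with weak feedback and symmetric weights, apical dendrites carry the errors of backprop.

The proposal has an anatomical cost: every pyramidal cell that sends feedback is paired with its own interneuron. The authors suggested that the pairing could be loosened, but later versions retain it (Sacramento et al., 2018b; Meulemans et al., 2022; Max et al., 2024). Cortex has only about one somatostatin interneuron per twenty pyramidal cells (cf. Tremblay et al., 2016). One might hope that this suffices, because deep networks can be trained through feedback whose rank is close to the number of outputs (Hanut and Kadmon, 2025).

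Here we show that the approximation of backprop does not in general survive this economy, even with a single output. Few interneurons confine the apical error to a small subspace. Stimulus-dependent gains keep scattering the true error out of that subspace, so the loss is incurred repeatedly down the hierarchy.

We first prove this for orthogonal weights and gains that are independent across areas, and construct circuits with matching depth dependence. We then remove the independence assumption for wide random sigmoidal networks. Finally, we compute the exact cost in learning time for a rectifier network, and allow small failures of cancellation. Proofs are in the Supplementary information.

## Results

### Interneurons limit the dimension of the apical error

Consider an input area $0$, hidden areas $1,\dots,L$ with $L\ge 2$, and one output neuron. Each hidden area has $n$ pyramidal cells and $m=\rho n$ interneurons, with $1\le m\le n$. Area $k$ receives bottom-up weights $W_k$, top-down weights $B_k$ and interneuron-to-pyramidal weights $Q_k$. The output weights form a nonzero vector $w$.

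Let $u_k^-$ and $r_k^-=\phi(u_k^-)$ be the feedforward potentials and rates. We call $d_k=\phi'(u_k^-)$ the *gains* and write $D_k=\operatorname{diag}(d_k)$. Define

$$
b_L=w,\quad b_k=W_{k+1}^TD_{k+1}b_{k+1},
\qquad
a_L=B_L,\quad a_k=B_kD_{k+1}a_{k+1}. \tag{1}
$$

Given an output error $e$, backprop changes $W_1$ in proportion to $e\,D_1b_1r_0^T$. A self-predicting circuit with weak feedback changes it in proportion to $e\,D_1a_1r_0^T$ (Methods). We compare the two by their *alignment*

$$
\mathcal A=\frac{\big(\mathrm E\langle D_1a_1,D_1b_1\rangle\big)^2}{\mathrm E|D_1a_1|^2\;\mathrm E|D_1b_1|^2},
$$

where expectations are over inputs and $\mathcal A=0$ if the signal vanishes. The original circuit, with $B_k=W_{k+1}^T$, has $\mathcal A=1$.

Self-prediction means that, without a teacher, the interneuron rates $r_k^{\mathrm I,-}$ satisfy

$$
B_kr_{k+1}^-+Q_kr_k^{\mathrm I,-}=0\quad\text{for almost every input.} \tag{2}
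$$

If the rates $r_{k+1}^-$ span their space, the range of $B_k$ lies in that of $Q_k$. Hence, whatever the interneurons compute,

$$
\operatorname{rank}B_k\le m. \tag{3}
$$

Applied to one area, this constraint cannot bound $\mathcal A$ below $\rho$, because some $m$ dimensions always hold a fraction $\rho$ of the error. In a linear network it costs nothing. The question is whether feedback weights chosen jointly across areas can avoid paying more than once.

### The loss of alignment compounds across areas

We assume the following.

- **(i)** For $2\le k\le L$, $W_k$ is a nonzero multiple of an orthogonal matrix $O_k$.
- **(ii)** The vectors $d_1,\dots,d_L$ are independent. Within area $k$, all gains have the same mean square $\sigma_k^2>0$, and $\mathrm E[d_kd_k^T]\succeq\nu\sigma_k^2I$ for some $\nu>0$.
- **(iii)** The rates of each hidden area span their space.

The parameter $\nu$ measures the part of a gain that is private to its cell. Let $\bar\rho$ be the largest sum of $m$ squared entries in one row of any $O_k$. For *Hadamard weights*, whose entries are all $\pm n^{-1/2}$, we have $\bar\rho=\rho$.

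**Theorem 1.** *Under (i)–(iii), every self-predicting circuit satisfies*

$$
\mathcal A\le\big(1-\nu^2(1-\bar\rho)\big)^{\lfloor (L-1)/2\rfloor}. \tag{4}
$$

*Conversely, some self-predicting circuit has $\mathcal A\ge\rho^{\lfloor L/2\rfloor}$. With only the paired interneurons of the original model, $\mathcal A\ge\rho^{L-1}$ is attainable.*

For Hadamard weights and fixed $\nu$, the best alignment therefore stays away from zero as $L\to\infty$ if and only if

$$
n-m=O(n/L).
$$

If moreover $\nu=1$ and $L$ is odd, the first two bounds coincide.

### Random sigmoidal networks obey the same bound

In an ordinary layered network the first area determines all the others, so (ii) usually fails. The next result shows that the circuit gains almost nothing from this dependence. We use $\phi=\tanh$, a shifted and rescaled logistic function.

Fix $g>1$ and let $W_k=gO_k$, with $O_2,\dots,O_L$ independent and uniformly distributed on the orthogonal group. Let $w$ be a deterministic unit vector. For a standard normal $Z$, choose $q>0$ with $q=g^2\,\mathrm E\tanh^2(\sqrt qZ)$, and let the inputs be such that $u_1^-\sim\mathcal N(0,qI)$. Put

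$$
\nu=\frac{\operatorname{Var}\phi'(\sqrt qZ)}{\mathrm E\,\phi'(\sqrt qZ)^2},
\qquad
\rho_G=\mathrm E\big[Z^2\,\mathbf 1_{|Z|>z}\big]\quad\text{where }\Pr(|Z|>z)=\rho .
$$

Then $\nu>0$, and $\rho_G<1$ whenever $\rho<1$.

**Theorem 2.** *Fix $g$, $L$, $\rho\in(0,1)$ and $\varepsilon>0$, and let $m=\lfloor\rho n\rfloor$. With probability tending to one as $n\to\infty$, every self-predicting circuit with*

$$
\mathrm E|D_1a_1|^2\ge n^{-1/3}\prod_{k=1}^L\|B_k\|^2 \tag{5}
$$

*satisfies*

$$
\mathcal A\le\big(1-\nu^2(1-\rho_G)\big)^{\lfloor (L-1)/2\rfloor}+\varepsilon .
$$

*If each interneuron applies $\tanh$ to an affine function of the local rates, then also*

$$
\mathcal A\le\big(1-\nu(1-\rho_G)\big)^{L-2}+\varepsilon .
$$

The circuit may be chosen with full knowledge of the forward weights. Condition (5) excludes signals that vanish polynomially in the width, relative to the weights that carry them. For exact backprop that ratio tends to a positive constant.

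As an example, $q=1$ and $\rho=0.05$ give $\nu\approx0.21$ and $\rho_G\approx0.28$. The last bound then falls by a factor of about $0.85$ per area.

### A rectifier network learns exponentially more slowly

Assumption (ii) can also hold exactly in a strictly layered network. It suffices to add a few *relay cells*, which carry part of the input to each area (Methods). In the resulting example, lost alignment translates directly into learning time.

**Theorem 3.** *Let $n\ge4$ be a power of $4$ and let $L\ge3$ be odd. There are an input distribution and a rectifier network, with $n$ cells and at most $2L\sqrt n$ additional relay cells per hidden area, with the following properties.*

*(a) The largest alignment of a self-predicting circuit is exactly $\rho^{(L-1)/2}$.*

*(b) Let the $n$ biases of area 1 be learned online by the weak-feedback rule, from a teacher network that differs only in these biases. Keep all other forward weights fixed, and suppose that the biases of both networks stay in $[-1/8,1/8]$. Then the mean squared output error after $t$ independent examples satisfies*

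$$
\mathcal L_t\ge\big(1-\rho^{(L-1)/2}/n\big)^t\,\mathcal L_0 .
$$

*This holds even if the learning rate and the self-predicting circuit are chosen anew before each example, using the past and the teacher's biases. One fixed circuit attains equality.*

Backprop attains $(1-1/n)^t\mathcal L_0$. With nine hidden areas and $\rho\approx0.05$, the best circuit needs about $160{,}000$ times as many examples.

### Small cancellation errors do not remove the bottleneck

Rank is sensitive to small perturbations. A circuit might therefore try to escape Eq. 3 by using full-rank feedback and tolerating a small residue.

We now drop Eq. 2, but keep Eq. 1 for the signals evoked by the teacher. Let $v_k=B_kr_{k+1}+Q_kr_k^{\mathrm I}$ be the apical potential without a teacher. Let $\delta r_{k+1}$, a nonzero constant multiple of $D_{k+1}a_{k+1}$, be the evoked change in rates. Suppose that for all $k<L$ and each of the $n$ cells $i$,

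$$
\mathrm E[\delta r_{k+1}\delta r_{k+1}^T]\preceq\beta^2\,\mathrm E[r_{k+1}r_{k+1}^T],
\qquad
\mathrm E\,v_{k,i}^2\le h^2\,\mathrm E(B_k\delta r_{k+1})_i^2 . \tag{6}
$$

Thus $\beta$ compares teaching with ongoing activity, and $h$ compares the residue with the error signal.

**Theorem 4.** *Assume Eq. 6, (i) with Hadamard weights, and (ii) with $\operatorname{Cov}(d_k)$ in place of $\mathrm E[d_kd_k^T]$. Let $\gamma\in(0,1)$ satisfy $\gamma^3\ge\beta^2h^2/\nu$, and let each area have at most $\gamma n$ relay cells. Then*

$$
\mathcal A\le\big(1-\nu^2(1-\rho)+3\gamma\big)^{\lfloor (L-2)/2\rfloor}.
$$

With few relay cells, exponential decay thus persists whenever $\beta h$ is below a constant that depends only on $\nu$ and $\rho$.

## Discussion

In the networks studied here, no choice of feedback weights compensates for missing a fixed fraction of the interneurons. The analysis of Sacramento et al. therefore has no general extension that keeps its accuracy at every depth with a smaller fixed ratio of interneurons.

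The bounds concern single-pattern signals, weak feedback between adjacent areas, and linear apical integration. They do not cover connections that skip areas, saturating apical responses, or interneurons that relay the error themselves. Theorem 2 concerns untrained weights. Poor alignment need not prevent learning, and we prove a slowdown only for the task of Theorem 3.

**Experimental predictions.** If cortex uses this mechanism, two consequences are testable.

(1) *Low-dimensional apical errors.* When the activity of the higher area spans its space, the dimension of apical error signals across a population is at most the number of interneurons that target those dendrites.

(2) *Few sources of feedback.* With sigmoidal point interneurons and inputs as rich as in Theorem 2, exact cancellation lets at most $m$ cells of the higher area send feedback.

**Comparison to previous approaches.** Yang and Li (2022) noted that a related paired circuit conflicts with cortical cell counts, and von Hünerbein et al. (2026) review recent dendritic models. We know of no earlier depth-dependent lower bound on the number of interneurons.

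Hanut and Kadmon (2025) analyze low-rank feedback in linear networks and find empirically that it trains nonlinear ones. Equation 4 and the first bound of Theorem 2 use only Eq. 3, so they also limit the accuracy of such layerwise feedback.

The rank constraint at a single area is the familiar one for algebraic branching programs (Nisan, 1991) and tensor trains (Oseledets, 2011). Multiplicative loss under repeated truncation is known from simulations of quantum circuits (Zhou et al., 2020). Our bound applies to jointly optimized feedback, whether or not it arises by truncation. The gradient in Theorem 3 is the amplitude of a cluster state, and for $m=1$ the value in (a) agrees with its known overlap with product states (Markham et al., 2007). Our converse constructions are a form of path sampling (Oktay et al., 2021).

Independence of gains is a common modelling assumption (e.g., Choromanska et al., 2015). The proof of Theorem 2 justifies it for the moments we need, uniformly over feedback weights. That proof uses the variance fixed point of Poole et al. (2016) and iterates the Poincaré inequality in the manner of Adamczak and Wolff (2015).

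## Methods

**Neuron and network model.** We use the noise-free steady state of Sacramento et al. (2018a), with attenuation factors and biases absorbed into the weights. With $r_k=\phi(u_k)$ and output area $N=L+1$,

$$
u_k=W_kr_{k-1}+\lambda\,(B_kr_{k+1}+Q_kr_k^{\mathrm I}),
\qquad
u_N=(1-\lambda)\,w^Tr_L+\lambda u^{\mathrm{trgt}},
$$

$$
r_k^{\mathrm I}=\psi_k\big(r_k,\;\lambda(u_{k+1}-W_{k+1}r_k)\big)\in\mathbb R^m .
$$

The functions $\phi$ and $\psi_k$ are continuously differentiable near the feedforward state. Otherwise $\psi_k$ is arbitrary, and its second argument represents weak top-down nudging. The original paired interneurons correspond to $\psi_k(r,y)=\phi(W_{k+1}r+y)$.

**Synaptic plasticity.** Bottom-up weights follow $\Delta W_k\propto(\phi(u_k)-\phi(W_kr_{k-1}))\,r_{k-1}^T$. In a self-predicting circuit, as $\lambda\to0$,

$$
\phi(u_1)-\phi(W_1r_0)=\lambda^N\big(e\,D_1a_1+o(1)\big),
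\qquad e=\phi'(u_N^-)(u^{\mathrm{trgt}}-u_N^-). \tag{7}
$$

The *weak-feedback rule* is the limit $\Delta W_1=\eta\,e\,D_1a_1r_0^T$.

**Relay cells.** These are additional pyramidal cells with constant gain that receive no bottom-up input from the $n$ principal cells of the area below. The backprop errors of the principal cells then obey Eq. 1 on their own. Assumptions (i) and (ii), the vectors $b_k$ and the alignment refer to principal cells. Assumption (iii) and the vectors $a_k$ include the relay cells, so the circuit may route feedback through them.

**Rectifier network.** Let $\phi(u)=\max(u,0)$ and $n=s^2$, and let $H$ be an orthogonal Hadamard matrix. Index the principal cells by pairs $i=(p,p')\in\{1,\dots,s\}^2$.

The input consists of independent vectors $z_1,\dots,z_L\in\mathbb R^{2s}$. To draw $z_k$, choose a pair $i_k$ uniformly and concatenate the one-hot codes of its two entries. Then add independent uniform noise from $[0,1/16]$ to every coordinate.

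The relay cells of area $k$ hold $1+z_l$ for all $l>k$. Principal cell $i=(p,p')$ has potential

$$
u^-_{k,i}=z_{k,p}+z_{k,s+p'}-\tfrac32+\tfrac1{8s}(Hr^-_{k-1})_i ,
$$

where $H$ acts on the principal rates. In area 1 the last term is replaced by a bias $\theta_i\in[-1/8,1/8]$. The output potential is $1+w^Tr_L^-$, with all entries of $w$ equal to $n^{-1/2}$.

In a *dense variant*, the one-hot codes are replaced by $2s$ independent fair bits.

## Supplementary information

### Supplementary analysis

We write $\circ$ for the entrywise product and $\operatorname{Diag}X$ for the diagonal part of $X$. Random variables are projected using the inner product $\mathrm E[XY]$, and random vectors are projected componentwise.

**Weak-feedback limit.** We first check that Eq. 7, due to Sacramento et al., holds for general interneurons. At $\lambda=0$ the steady-state equations are triangular. The implicit function theorem therefore gives a solution with $\delta_k=u_k-u_k^-\to0$. Subtracting Eq. 2 yields

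$$
\delta_k=O(|\delta_{k-1}|)+\lambda\big[B_kD_{k+1}\delta_{k+1}+o(|\delta_{k+1}|)+O(|\delta_k|)\big].
$$

Induction from $\delta_0=0$ gives $|\delta_k|=O(\lambda|\delta_{k+1}|)$. Hence $\delta_k=\lambda B_kD_{k+1}\delta_{k+1}+o(\lambda|\delta_{k+1}|)$. Since $\delta_N=\lambda(u^{\mathrm{trgt}}-u_N^-)+o(\lambda)$, Eq. 7 follows.

**Upper bound in Theorem 1.** Rescaling does not change $\mathcal A$, so take $W_k=O_k$, $\sigma_k=1$ and $|w|=1$. Put $K_k=\mathrm E[d_kd_k^T]$ and

$$
\mathcal E_k(X)=\mathrm E[O_k^TD_kXD_kO_k]=O_k^T(K_k\circ X)O_k .
$$

This map preserves the semidefinite order and the trace. In particular, $\mathrm E|D_1b_1|^2=1$.

Let $\mathcal H_k$ be the space of random variables spanned by the components of $a_k$. By Eq. 3, its dimension is at most $m$. Let $\hat b_k$ be the projection of $b_k$ onto $\mathcal H_k$, and set $M_k=\mathrm E[\hat b_k\hat b_k^T]$. Then $\operatorname{rank}M_k\le m$ and $M_L\preceq ww^T$.

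Since $d_1$ is independent of $(a_1,b_1)$, it drops out of $\mathcal A$. Also $\mathrm E\langle a_1,b_1\rangle=\mathrm E\langle a_1,\hat b_1\rangle$. Cauchy–Schwarz thus gives

$$
\mathcal A\le\operatorname{Tr}M_1. \tag{S1}
$$

Let $\mathcal V_k$ consist of the finite sums $\sum_jf_j(d_k)X_j$, with $f_j$ square integrable and $X_j\in\mathcal H_k$. By Eq. 1, $\mathcal V_k$ contains $\mathcal H_{k-1}$, also when relay cells are present. Because $d_k$ is independent of $(a_k,b_k)$, the components of $D_k(b_k-\hat b_k)$ are orthogonal to $\mathcal V_k$. So the projection of $b_{k-1}$ onto $\mathcal V_k$ is $O_k^TD_k\hat b_k$. For each vector $y$, projecting $y^Tb_{k-1}$ onto the smaller space gives a smaller norm. Therefore

$$
M_{k-1}\preceq\mathcal E_k(M_k). \tag{S2}
$$

Now let $X\succeq0$. The Schur product theorem gives $K_k\circ X\succeq\nu\operatorname{Diag}X$. Applying this twice,

$$
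\mathcal E_{k-1}\mathcal E_k(X)=\nu^2\,O_{k-1}^T\operatorname{diag}(p)\,O_{k-1}+R,
\qquad p_j=\sum_i(O_k)_{ij}^2X_{ii},
$$

where $R\succeq0$ and $\operatorname{Tr}R=(1-\nu^2)\operatorname{Tr}X$. Any $m$ entries of $p$ sum to at most $\bar\rho\operatorname{Tr}X$.

Suppose that $0\preceq M\preceq\mathcal E_{k-1}\mathcal E_k(X)$ and $\operatorname{rank}M\le m$. Let $\Pi$ project onto the range of $M$. For $Y\succeq0$, $\operatorname{Tr}(\Pi Y)$ is at most the sum of the $m$ largest eigenvalues of $Y$. Hence

$$
\operatorname{Tr}M=\operatorname{Tr}(\Pi M)\le\big(\nu^2\bar\rho+1-\nu^2\big)\operatorname{Tr}X. \tag{S3}
$$

By Eq. S2, this applies to $M=M_{k-2}$ and $X=M_k$, and a single step never increases the trace. Descending from $L$ to $1$ and using Eq. S1 proves Eq. 4. ∎

**Matching circuits.** Choose a set $\mathcal P\subseteq\{2,\dots,L\}$ of areas. In each of them, independently retain a uniformly random set of $m$ cells, with coordinate projector $\Pi_k$. Put $\Pi_k=I$ in the other areas, and consider

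$$
a_1=O_2^T\Pi_2D_2\cdots O_L^T\Pi_LD_L\,w .
$$

Each random projector has mean $\rho I$ and multiplies squared norms by $\rho$ on average. So both $\mathrm E\langle a_1,b_1\rangle$ and $\mathrm E|a_1|^2$ average to $\rho^{|\mathcal P|}$ over the retained sets. Since $\mathcal A\ge2\,\mathrm E\langle a_1,b_1\rangle-\mathrm E|a_1|^2$, some choice has $\mathcal A\ge\rho^{|\mathcal P|}$.

It remains to realize this signal. Take $B_L=w$, cancelled by one paired interneuron.

For $\mathcal P=\{2,\dots,L\}$, take $B_{k-1}=W_k^T\Pi_k$ and pair an interneuron with each retained cell. This gives $\rho^{L-1}$.

Now let $\mathcal P$ be the even areas. For even $k$, use the same $B_{k-1}$, and put $B_k=\Pi_kW_{k+1}^T$ if $k<L$. Only $m$ cells of area $k$ then receive feedback. Give each of them an interneuron that computes its top-down input from $r_k$. This gives $\rho^{\lfloor L/2\rfloor}$. ∎

**Decoupling the gains of a random network.** In the setting of Theorem 2, let $C$ denote constants that depend only on $g$, $q$ and $L$. Put $\epsilon_n=\log n/\sqrt n$ and $x=u_1^-$, and omit the superscript $-$. Normalize $\|B_k\|=1$.

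Each expectation in $\mathcal A$ has the form $\mathrm EF$, where

$$
F=y^TD_LA_1D_{L-1}\cdots D_1A_LD_1\cdots D_{L-1}A_{2L-1}D_L\,y'
$$

and $y$, $y'$ and the $A_j$ do not depend on $x$ and have norm at most $C$. Let $\mathrm E^*$ denote expectation when all gains are replaced by independent copies of $\phi'(\sqrt qZ)$. We show that, with probability tending to one,

$$
|\mathrm EF-\mathrm E^*F|\le C\epsilon_n\quad\text{simultaneously for all such }F. \tag{S4}
$$

We use three standard facts (Ledoux, 2001; Price, 1958).

- *Poincaré inequality.* A function of a standard Gaussian vector has $\operatorname{Var}f\le\mathrm E|\nabla f|^2$.
- *Spherical concentration.* A 1-Lipschitz function of a uniform unit vector in $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$, for an absolute $c>0$.
- *Gaussian interpolation.* Let $\tilde x$ be an independent copy of $x$, and $x_\tau=\tau x+\sqrt{1-\tau^2}\,\tilde x$. For smooth $\Phi(x,x')$ with bounded derivatives,

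$$
\mathrm E\Phi(x,x)-\mathrm E\Phi(x,\tilde x)=q\int_0^1\mathrm E\sum_p\partial_{x_p}\partial_{x'_p}\Phi(x,x_\tau)\,d\tau. \tag{S5}
$$

*Step 1: parity.* Treat each occurrence of a gain matrix as a separate set of variables. For a multilinear polynomial $P$ in these variables, let $[P]$ be the sum of the squares of $P$ and of all its mixed partial derivatives, evaluated at the actual gains. For polynomials in disjoint variables, $[PP']=[P][P']$.

The gains at $x$ or $x_\tau$ are even functions of $(x,\tilde x)$, whereas $o=\phi''(u_l(x_\tau))$ is odd. All these vector-valued functions are $C$-Lipschitz. For polynomials $P_j$ of degree at most $C$, the sum $f=\sum_jo_jP_j$ is odd and so has mean zero. The Poincaré inequality and the chain rule give

$$
\mathrm Ef^2\le C\sum_j\mathrm EP_j^2+C\sum_\alpha\mathrm E\Big(\sum_jo_j\,\partial_\alpha P_j\Big)^2,
$$

where $\alpha$ runs over the gain variables. Each term of the second sum has the same form as $\mathrm Ef^2$, with lower degree. Iterating,

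$$
\mathrm E\Big(\sum_jo_jP_j\Big)^2\le C\sum_j\mathrm E\,[P_j]. \tag{S6}
$$

*Step 2: chains.* A *chain* is a product of at most $C$ factors, each a gain matrix or a fixed matrix or vector of norm at most $C$. Differentiating with respect to a gain cuts a chain $Y$ at that factor. So the matrix of the numbers $[Y_{ij}]$ is a sum, over the at most $C$ sets of cuts, of products

$$
(Y_0\circ Y_0)(Y_1\circ Y_1)\cdots(Y_t\circ Y_t),
$$

where $Y_0,\dots,Y_t$ are the pieces. Each factor has row and column sums at most $C$. Therefore $\sum_i[Y_{ij}]\le C$. For a vector-valued chain $c$, likewise $\sum_j[c_j]\le C$.

Let $J_k=\partial u_k/\partial x=W_kD_{k-1}\cdots W_2D_1$, with $J_1=I$. Define the chains $\Gamma^{kl}=J_k(x)J_l(x_\tau)^T$ and

$$
\Lambda=\max\big\{[\Gamma^{kl}_{ij}]:\ k\le l,\ (k,i)\ne(l,j)\big\}.
$$

We claim that, with probability tending to one,

$$
\int_0^1\mathrm E\Lambda\,d\tau\le\epsilon_n^2. \tag{S7}
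$$

Fix $x$ and $x_\tau$. The case $l=1$ contributes zero. Suppose that $k<l$ or that there is at least one cut. The last piece is then $AO_l^T$, with $A$ independent of $O_l$ and $\|A\|\le C$. By spherical concentration, its entries are subgaussian at scale $C/\sqrt n$. The row sums of the other factors show that this term is at most $C$ times the largest squared entry of that piece.

In the remaining case the entry is $(O_lAO_l^T)_{ij}$ with $i\ne j$. Given row $i$ of $O_l$, row $j$ is uniform on the sphere orthogonal to it, so the same tail bound holds.

There are $O(n^2)$ entries in all. The mean of $\Lambda$ over the weights is thus at most $C\log n/n$. Fubini's theorem and Markov's inequality give Eq. S7.

*Step 3: separating the areas.* We give the areas independent copies of the input, one at a time from the bottom. At stage $k$, condition on the copies used by the lower areas. Evaluate the gains of area $k$ at $x$ and those of all higher areas at $x'$. The integrand in Eq. S5 is

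$$
\sum_{l>k}\sum_{i,j}\frac{\partial^2F}{\partial d_{k,i}\,\partial d_{l,j}}\;\phi''(u_{k,i}(x))\;\Gamma^{kl}_{ij}\;\phi''(u_{l,j}(x_\tau)).
$$

The second derivative is a sum of four terms $f_iY_{ij}c_j$, where $f$, $Y$ and $c$ are chains. Each contributes at most $C|\zeta|$ in absolute value, where $\zeta_i=\sum_jo_jY_{ij}\Gamma^{kl}_{ij}c_j$. By Eq. S6 and Step 2,

$$
\mathrm E|\zeta|^2\le C\,\mathrm E\sum_{i,j}[Y_{ij}]\,[\Gamma^{kl}_{ij}]\,[c_j]\le C\,\mathrm E\Lambda .
$$

By Eq. S7 and Cauchy–Schwarz, each stage changes $\mathrm EF$ by at most $C\epsilon_n$.

*Step 4: single cells.* With probability tending to one, for all $k$, $i$ and $\varphi\in\{\phi^2,\phi',(\phi')^2\}$,

$$
|\mathrm E\varphi(u_{k,i})-\mathrm E\varphi(\sqrt qZ)|\le C\epsilon_n. \tag{S8}
$$

The difference vanishes for $k=1$. Assume the claim for $k$. The rates $r_k$ are an odd Lipschitz function of $x$, so the Poincaré inequality gives $\mathrm E(y^Tr_k)^2\le C|y|^2$ and $\operatorname{Var}|r_k|\le C$.

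Consequently $y\mapsto\mathrm E\varphi(gy^Tr_k)$ is $C$-Lipschitz. By spherical concentration and a union bound, its values at all rows of $O_{k+1}$ lie within $C\epsilon_n$ of its spherical mean $\mathrm E\varphi(g|r_k|y_1)$.

The hypothesis for $\phi^2$ and the variance bound give $\mathrm E\big|g|r_k|/\sqrt n-\sqrt q\big|\le C\epsilon_n$. Writing $y$ as a normalized Gaussian vector couples $\sqrt n\,y_1$ to $Z$ with mean error $O(n^{-1/2})$. This proves Eq. S8 for $k+1$.

*Step 5: separating the cells.* Let $R$ be the off-diagonal part of $\operatorname{Cov}(d_k)$. For a unit vector $y$, Eqs. S5–S7 give

$$
\Big|\sum_jR_{ij}y_j\Big|\le C\int_0^1\mathrm E\Big|\sum_{j\ne i}o_j\,\Gamma^{kk}_{ij}\,y_j\Big|\,d\tau\le C\epsilon_n .
$$

So every row of $R$ has norm at most $C\epsilon_n$. For any $Y$ and $c$, Cauchy–Schwarz then gives

$$
|(R\circ Y)c|^2\le C\epsilon_n^2\sum_{i,j}Y_{ij}^2c_j^2\le C\epsilon_n^2\|Y\|^2|c|^2 .
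$$

Write $K_k=(\mathrm Ed_k)(\mathrm Ed_k)^T+\operatorname{Diag}\operatorname{Cov}(d_k)+R$, and let $K^*=\mathrm E^*[d_kd_k^T]$. Equation S8 controls the first two terms, so $\|(K_k-K^*)\circ Y\|\le C\epsilon_n\|Y\|$.

After Step 3, averaging over area $k$ turns $F=f^TD_kYD_kc$ into $f^T(K_k\circ Y)c$. Replacing $K_k$ by $K^*$ in each area in turn proves Eq. S4. The events in Eqs. S7 and S8 involve only the forward weights, which makes the bound uniform in $F$. ∎

**Proof of Theorem 2.** The rates of each area fill an open set, so Eq. 3 holds. Let $\mathcal A^*$ be the alignment under $\mathrm E^*$. The quantity $\mathrm E^*|D_1b_1|^2$ is a positive constant. Equations 5 and S4 therefore give $\mathcal A=\mathcal A^*+o(1)$, uniformly over circuits.

The upper bound of Theorem 1 used only (i), (ii) and Eq. 3, so it applies to $\mathcal A^*$. For a uniform unit vector, the sum of the $m$ largest squared entries tends to $\rho_G$, by the law of large numbers. Its square root is 1-Lipschitz, so this holds simultaneously for $O(n)$ such vectors. Hence $\bar\rho\to\rho_G$ in probability, which proves the first bound.

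For the second we use a lemma of Sussmann (1992). If no two of finitely many nonconstant affine functions agree up to sign, then their hyperbolic tangents and the constant $1$ are linearly independent.

Equation 2 holds for an open set of $r_k$, and so everywhere by analyticity. Each nonzero column of $B_k$ therefore needs its own interneuron. Thus at most $m$ cells of each area $k\ge2$ send feedback. Let $\Pi_k$ project onto them.

The signal $a_1$ depends only on the gains of these cells. Normalize as in Theorem 1, and let $X_k$ be the second-moment matrix, under $\mathrm E^*$, of the conditional expectation of $b_k$ given these gains. Conditioning replaces every other gain by its mean $\sqrt{1-\nu}$. Hence $\mathcal A^*\le\operatorname{Tr}X_1$, where

$$
X_L=ww^T,\qquad X_{k-1}=O_k^T\big((1-\nu)X_k+\nu\,\Pi_k\operatorname{Diag}X_k\big)O_k .
$$

For $k<L$, $X_k$ is a nonnegative combination of matrices $yy^T$. Each $y^T$ is either $w^TO_L\cdots O_{k+1}$ or a row of $O_l\cdots O_{k+1}$ for some $l>k$. These $O(n)$ vectors are uniform on the sphere and do not depend on the circuit. So $\operatorname{Tr}(\Pi_kX_k)\le(\rho_G+o(1))\operatorname{Tr}X_k$.

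Each step with $2\le k\le L-1$ thus multiplies the trace by at most $1-\nu(1-\rho_G)+o(1)$. The step $k=L$ does not increase it. ∎

**Proof of Theorem 3.** By induction over areas, all principal rates are below $1$, and the last term in $u^-_{k,i}$ has magnitude at most $1/8$. A cell whose two bits are both on has potential in $[3/8,3/4]$. Every other principal cell has potential at most $-1/4$.

So $d_k$ is the indicator vector of $i_k$, and (ii) holds with $\nu=1$. In the dense variant, each gain is $(1+\xi_p)(1+\xi'_{p'})/4$ for independent fair signs. The terms $\xi_p\xi'_{p'}/4$ are orthogonal to one another and to the remaining terms. Hence $\operatorname{Cov}(d_k)\succeq I/16$, and that variant meets the gain assumption of Theorem 4 with $\nu=1/4$.

For (iii), suppose that a linear combination of the rates in area $k$ vanishes almost surely. Its principal and relay parts are independent, so both are constant. The input noise forces the relay coefficients to vanish. Each principal cell is sometimes the only active one, so the other coefficients vanish too. Part (a) now follows from Theorem 1.

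For (b), let $\Delta$ be the teacher's biases minus the learner's. Let $\chi=\pm1$ be the sign of $\prod_{k<L}H_{i_{k+1}i_k}$. The output error is $e=c\chi\Delta_{i_1}$ for a constant $c>0$, so its mean square is $c^2|\Delta|^2/n$. An example with $i_1=i$ multiplies $\Delta_i$ by $1-\chi S$, where $S=\eta c\,a_{1,i}$, and changes no other coordinate.

Condition on the past and on $i_1=i$. In the normalization of Theorem 1, $b_{1,i}=\chi/\sqrt n$. Since $S\in\mathcal H_1$, Eq. S2 gives

$$
\mathrm E(1-\chi S)^2=\mathrm E(\chi-S)^2\ge1-n(M_1)_{ii}\ge1-n\,\mathcal E_2(M_2)_{ii}=1-\operatorname{Tr}M_2 .
$$

Moreover $M_{L-1}\preceq\mathcal E_L(ww^T)=I/n$, so $\operatorname{Tr}M_{L-1}\le\rho$. A further $(L-3)/2$ applications of Eq. S3 give $\operatorname{Tr}M_2\le\rho^{(L-1)/2}$. Averaging over $i_1$ and iterating proves the bound.

For equality, use the circuit that retains $m$ cells in each even area. With a suitable learning rate, $S=\chi$ when all the active cells of those areas are retained, and $S=0$ otherwise. The first case has probability $\rho^{(L-1)/2}$ and sets $\Delta_{i_1}$ to zero. The biases stay in the required interval. ∎

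**Proof of Theorem 4.** We keep the notation of Theorem 1. Equations S1 and S2 did not use the rank constraint, so they still hold.

Fix $2\le k<L$ and discard the principal cells whose signal vanishes. Let $\tilde a$ be the principal part of $B_k\delta r_{k+1}$, with each component rescaled to mean square one. Rescale $v_k$ and the rows of $Q_k$ by the same factors, obtaining $\tilde v$ and $\tilde Q$.

By Eq. 6, $\mathrm E|\tilde v|^2\le h^2n$. So at most $\gamma n$ eigenvalues of $\mathrm E[\tilde v\tilde v^T]$ exceed $h^2/\gamma$. Let $U$ be the orthogonal complement of their eigenvectors and of the columns of $\tilde Q$. For $y\in U$, the interneurons do not contribute to $y^T\tilde v$. Equation 6 then gives

$$
\mathrm E(y^T\tilde a)^2\le\beta^2\,\mathrm E(y^T\tilde v)^2\le\beta^2h^2|y|^2/\gamma\le\nu\gamma^2|y|^2. \tag{S9}
$$

Let $\mathcal H^0\subseteq\mathcal H_k$ be spanned by the relay signals and by the variables $y^T\tilde a$ with $y\perp U$. Its dimension is at most $m+2\gamma n$. Define $M_k^0\preceq M_k$ and $\mathcal V^0$ from $\mathcal H^0$ as before.

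Every $X\in\mathcal H_{k-1}$ equals $y^TD_k\tilde a$ plus a combination of relay signals, for some $y$. Its variance conditional on $a_k$ shows that $\mathrm EX^2\ge\nu|y|^2$. It differs from an element of $\mathcal V^0$ by $y^TD_k\Pi_U\tilde a$, where $\Pi_U$ projects onto $U$. Conditioning on $d_k$ and using Eq. S9, this difference has mean square at most $\nu\gamma^2|y|^2$. So the angle between $X$ and $\mathcal V^0$ has sine at most $\gamma$.

The projectors onto two lines differ in norm by the sine of their angle. Let $P$ and $P^0$ project onto $\mathcal H_{k-1}$ and $\mathcal V^0$. Applying this fact to the line through $PY$ and its nearest line in $\mathcal V^0$ gives

$$
\mathrm E(PY)^2\le\mathrm E(P^0Y)^2+\gamma\,\mathrm EY^2
$$

for every square-integrable $Y$. Taking $Y=y^TO_k^TD_k\hat b_k$ for arbitrary $y$,

$$
M_{k-1}\preceq\mathcal E_k(\bar M_k),\qquad \bar M_k=M_k^0+\gamma M_k .
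$$

Set $\bar M_L=M_L$. Then $M_k^0\preceq M_k\preceq\mathcal E_{k+1}\mathcal E_{k+2}(\bar M_{k+2})$ for $2\le k\le L-2$. Equation S3, with rank at most $m+2\gamma n$, yields

$$
\operatorname{Tr}\bar M_k\le\big(\nu^2(\rho+2\gamma)+1-\nu^2+\gamma\big)\operatorname{Tr}\bar M_{k+2}.
$$

Since $\nu\le1$, this factor is at most $1-\nu^2(1-\rho)+3\gamma$. We apply the inequality for the $\lfloor(L-2)/2\rfloor$ values $k=L-2,L-4,\dots$ that are at least $2$. The remaining steps do not increase the trace, and Eq. S1 completes the proof. ∎
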